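# Exact Convexification for High-dimensional Error-in-variables Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbiased least squares loss for noisy or missing covariates is not convex when $p>n$. The CoCoLasso of Datta and Zou restores convexity by altering the Gram matrix, and its theory requires of order $s^2\log p$ observations. We show that convexity can be restored, in polynomial time, without altering the loss at any sparse vector. Take any smooth loss with a known bound on its Hessian and two-sided curvature bounds in $Ck$-sparse directions. We construct an explicit nonnegative function that vanishes on all $k$-sparse vectors and whose addition makes the loss strongly convex. The same formula works for low-rank matrices. It yields an unconstrained convex estimator for corrupted data that attains the minimax rate from order $s\log(ep/s)$ observations. It also turns the non-convex corrected Lasso, SCAD, MCP and, under a minimum signal condition, best subset selection into single strongly convex programs. The correction depends on the data, and we prove that a correction chosen in advance must lose a logarithmic factor. We also give an oracle inequality for the associated cross-validation.

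*MSC subject classifications:* Primary 62J07; secondary 90C25.

*Keywords:* Convex optimization, error in variables, folded concave penalty, low-rank matrix, missing data.

## 1. Introduction

Covariates in genomic, environmental and survey data are often numerous, imprecisely measured and partly missing. The usual model is $y=X\beta^*+w$, where $X$ is $n\times p$, the vector $\beta^*$ has $s$ nonzero entries, and only a corrupted version $Z$ of $X$ is observed. Loh and Wainwright (2012) replace $\Sigma=X'X/n$ and $X'y/n$ by unbiased surrogates $\widehat\Sigma$ and $\tilde\rho$, and work with the loss
$$f(\beta)=\tfrac12\beta'\widehat\Sigma\beta-\tilde\rho'\beta. \tag{1.1}$$
For additive errors of variance $\tau^2$ one has $\widehat\Sigma=Z'Z/n-\tau^2I$. When $p>n$ this matrix has negative eigenvalues, so $f+\lambda\|\cdot\|_1$ is unbounded below. Loh and Wainwright minimize it over an $\ell_1$ ball whose radius depends on $\beta^*$. They obtain $\ell_2$ error of order $\sqrt{s\log p/n}$ once $n\gtrsim s\log p$.

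Datta and Zou (2017) sought a convex method without this radius. Their CoCoLasso replaces $\widehat\Sigma$ by a nearest positive semi-definite matrix in the maximum norm. Their error bound is of order $s^{3/2}\sqrt{\log p/n}$ and needs $n\gtrsim s^2\log p$. The conic estimator of Belloni, Rosenbaum and Tsybakov (2017) has the better rate, but its guarantee also assumes $n\gtrsim s^2\log p$. Rudelson and Zhou (2017) find the same gap between the convex and non-convex methods.

Clean data show a similar divide. SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) select variables without an irrepresentable condition and avoid the bias of convex penalties (Loh and Wainwright, 2017; Bellec, 2018). Their objectives are not convex when $p>n$.

In this article we show that this non-convexity can be removed. We construct a function $\Psi\ge0$, computable in polynomial time, such that with high probability
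$$\Psi(\beta)=0\ \text{ whenever }\|\beta\|_0\le k,\qquad F=f+\Psi\ \text{ is strongly convex on }\mathbb R^p. \tag{1.2}$$
For well-conditioned designs, $k\log(ep/k)$ can be a constant fraction of $n$. The underlying theorem is deterministic. It covers non-quadratic losses, and it holds with rank in place of sparsity. It has three main consequences.

1. The minimizer of $F+\lambda\|\cdot\|_1$ attains the minimax $\ell_1$ and $\ell_2$ rates once $n\gtrsim s\log(ep/s)$, with no side constraint. It equals the sparse stationary point of the Loh–Wainwright objective.
2. The program stays strongly convex with SCAD or MCP, and returns the oracle estimator without an irrepresentable condition.
3. With $k=s$ and a minimum signal condition, minimizing $F$ alone solves best subset selection.

The bare existence of a convex function agreeing with $f$ on sparse vectors is elementary: take the supremum of the tangent planes at those vectors. Evaluating that supremum is itself a best subset problem. Our contribution is an extension that is explicit, is efficiently computable, and loses only a constant factor in $k$.

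Uniqueness and accuracy of sparse local solutions, and algorithms that reach them, are known from Zhang and Zhang (2012), Fan, Xue and Zou (2014), Wang, Liu and Zhang (2014) and Loh and Wainwright (2017). The objectives in those papers remain non-convex. So does that of Carlsson, Gerosa and Olsson (2020), whose penalty vanishes on $k$-sparse vectors and is one ingredient of ours. The convex formulations of Pilanci, Wainwright and El Ghaoui (2015), Selesnick (2017) and Atamtürk and Gómez (2019) start from a loss that is already convex. We borrow Selesnick's generalized Huber function, but add it to create curvature where he subtracts it to reduce bias. The idea of placing extra curvature on small coordinates appears in the algorithm of Axiotis and Sviridenko (2021).

Section 2 gives the construction and the main theorem. Section 3 derives error bounds and sign consistency, and Section 4 verifies their assumptions for two types of measurement error. Section 5 treats cross-validation. Section 6 determines what a data-independent correction can achieve. Proofs are in Section 8.

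## 2. An exact convex loss

We treat two cases together. In the *vector case* $\beta\in\mathbb R^p$, and $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$ are its ordered absolute entries. In the *matrix case* $\beta$ is a $p_1\times p_2$ matrix, identified with a vector of length $p=p_1p_2$, and the $\beta_{(j)}$ are its singular values.

In both cases $\|\beta\|_q$ is the $\ell_q$ norm of this sequence and $\|\beta\|_0$ counts its nonzero terms. We call $\beta$ *$k$-sparse* if $\|\beta\|_0\le k$. For matrices this means rank at most $k$, and $\|\cdot\|_1$ is the nuclear norm. We write
$$\|\beta\|_{(k)}^2=\sum_{j\le k}\beta_{(j)}^2,\qquad \|v\|_M^2=v'Mv.$$
A function $F$ is $\alpha$-strongly convex if $F-\frac\alpha2\|\cdot\|_2^2$ is convex.

**Definition 1 (Curvature condition).** Let $f$ be twice continuously differentiable, $\mathcal D$ a convex set and $\kappa>0$. We say that $f$ satisfies the curvature condition $(m,\kappa,L)$ on $\mathcal D$, with majorant $M\succeq\kappa I$, if for all $\beta\in\mathcal D$ and all $m$-sparse $v$,
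$$-M\preceq\nabla^2f(\beta)\preceq M,\qquad v'\nabla^2f(\beta)v\ge\kappa\|v\|_2^2,\qquad v'Mv\le L\|v\|_2^2 .$$

Only sparse eigenvalues of $M$ are restricted. For the loss (1.1) we always take $\mathcal D=\mathbb R^p$ and
$$M=\widehat\Sigma+\big[\kappa+2\max\{0,-\Lambda_{\min}(\widehat\Sigma)\}\big]I, \tag{2.1}$$
which satisfies $M\succeq\kappa I$ and $-M\preceq\widehat\Sigma\preceq M$. For a loss $n^{-1}\sum_i\ell_i(x_i'\beta)$ with $|\ell_i''|\le c$, one can take $M=c\Sigma+\kappa I$.

Fix $k\ge1$ and $0\le\alpha<\kappa$. Put $\delta=(\kappa-\alpha)/3$ and $N=5L\delta^{-2}M$. For $t\ge0$ define
$$H_t(\beta)=\min_b\Big\{\tfrac12\|\beta-b\|_N^2+t\|b\|_1\Big\}, \tag{2.2}$$
$$G_t(\beta)=H_t(\beta)+t\|\beta\|_1+\tfrac12\sum_{j\le k}(\beta_{(j)}-2t)_+^2-2kt^2. \tag{2.3}$$
Then set
$$\Omega(\beta)=\max_{t\ge0}G_t(\beta),\qquad \Phi(\beta)=\max_z\Big\{z'\beta-\tfrac12\|z\|_{(k)}^2\Big\},$$
$$\Psi(\beta)=\delta\big\{\Omega(\beta)+\Phi(\beta)-\|\beta\|_2^2\big\}. \tag{2.4}$$
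Here $2\Phi$ is the squared $k$-support norm of Argyriou, Foygel and Srebro (2012), which has a closed form. Problem (2.2) is an ordinary Lasso, and $G_t$ is concave in $t$. Hence $\Psi$ can be evaluated in polynomial time; see the Appendix.

**Theorem 1.** *The function $\Psi$ is nonnegative, and $\Psi(\beta)=0$ if and only if $\beta$ is $k$-sparse. Suppose that $f$ satisfies the curvature condition $(m,\kappa,L)$ on $\mathcal D$ with majorant $M$, and that*
$$m\ge1000\Big(\frac{L}{\kappa-\alpha}\Big)^2k. \tag{2.5}$$
*Then $F=f+\Psi$ is $\alpha$-strongly convex on $\mathcal D$.*

The dimension does not appear in (2.5), and the modulus $\alpha$ may be arbitrarily close to $\kappa$.

The idea is as follows. The function $H_t$ is flat along the coordinates selected by the Lasso (2.2), and strongly curved across them. Maximizing over $t$ forces that Lasso to select only $O(k)$ coordinates at every $\beta$, however dense $\beta$ is. Along so few coordinates, $f$ supplies its own curvature.

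Given a penalty $P$, our estimator is
$$\hat\beta=\arg\min_\beta\{F(\beta)+P(\beta)\}. \tag{2.6}$$
We call a point stationary if the objective is finite there and all its directional derivatives are nonnegative.

**Corollary 1.** *In the setting of Theorem 1, let $P$ be proper, lower semicontinuous and infinite outside $\mathcal D$. Suppose that $P+\frac\mu2\|\cdot\|_2^2$ is convex for some $0\le\mu<\alpha$. Then (2.6) is strongly convex, and every $k$-sparse $\beta$ satisfies*
$$f(\hat\beta)+P(\hat\beta)+\tfrac{\alpha-\mu}2\|\hat\beta-\beta\|_2^2\le f(\beta)+P(\beta).$$
*Any $k$-sparse stationary point of $f+P$ equals $\hat\beta$.*

Thus one convex program does at least as well as every sparse point of the non-convex objective. This holds under arbitrary convex constraints and penalties, including the fused Lasso. For the loss (1.1), $\Psi$ does not involve $\tilde\rho$. So $\tilde\rho\mapsto\hat\beta$ is globally Lipschitz with constant $1/(\alpha-\mu)$, even for SCAD and MCP.

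## 3. Theoretical analysis

We return to the loss (1.1), with a fixed design $X$ and $s=\|\beta^*\|_0\ge1$. Write
$$\xi=\tilde\rho-\widehat\Sigma\beta^*,\qquad |u|=\|u\|_2+(u'\Sigma u)^{1/2}.$$
The following is a directional version of the closeness condition of Datta and Zou.

**Definition 2 (Directional closeness).** The surrogates are $(\zeta,\nu)$-close if $\widehat\Sigma\succeq-\zeta I$ with probability at least $1-e^{-n}$ and, for all fixed $u,v$ and all $1\le x\le n$,
$$\Pr\Big(|u'(\widehat\Sigma-\Sigma)v|>\zeta|u||v|\sqrt{x/n}\Big)\le e^{-x},\qquad \Pr\Big(|u'\xi|>\nu|u|\sqrt{x/n}\Big)\le e^{-x}.$$

Let $h(j)=j\log(ep/j)$ in the vector case and $h(j)=j(p_1+p_2)$ in the matrix case. We take $m\le p$ or $m\le\min(p_1,p_2)$, respectively, and assume:

* **(A1)** The surrogates are $(\zeta,\nu)$-close.
* **(A2)** $2\kappa\|v\|_2^2\le v'\Sigma v\le L_0\|v\|_2^2$ for all $m$-sparse $v$.
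* **(A3)** $L\ge L_0+2\kappa+2\zeta$, condition (2.5) holds, $s\le k$, and $n\ge Ch(m)$.

Below, $C$ and $c$ are sufficiently large and sufficiently small constants depending only on $\kappa,L,\alpha,\mu$.

The penalty $P$ is $\lambda\|\beta\|_1$ with $\lambda>0$. In the vector case it may also be SCAD or MCP with level $\lambda$ and maximal concavity $\mu$. We assume $\mu<\alpha$, with $\mu=0$ for the $\ell_1$ penalty.

### 3.1. $\ell_1$ and $\ell_2$ error bounds

**Theorem 2.** *Assume (A1)–(A3), and let $\lambda\ge C\nu\sqrt{h(s)/(sn)}$. With probability at least $1-Ce^{-h(s)}$, the following hold.*

*(a) Program (2.6) is strongly convex, and*
$$\|\hat\beta-\beta^*\|_2\le\frac{6\lambda\sqrt s}{\alpha-\mu},\qquad \|\hat\beta-\beta^*\|_1\le\frac{36\lambda s}{\alpha-\mu}.$$

*(b) If $k\ge Cs$, then $\hat\beta$ is $k$-sparse. It is the only $k$-sparse stationary point of $f+P$, and the unique minimizer of $f+P$ over $k$-sparse points.*

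In the vector case the errors are of order $\nu s^{1/q}\sqrt{\log(ep/s)/n}$ for $q=1,2$. With the value of $\nu$ in Section 4, this matches the minimax lower bound for Gaussian designs and errors in Theorem 3 of Belloni, Rosenbaum and Tsybakov (2017), including the logarithm. In the matrix case the Frobenius error is of order $\nu\sqrt{s(p_1+p_2)/n}$.

The inputs $\kappa,L,k$ can be chosen from bounds on the design and the measurement error alone. By (b), different admissible choices give the same estimate.

### 3.2. Sign consistency

Consider the vector case. Let $S$ be the support of $\beta^*$ and let $\beta^*_{\min}=\min_{j\in S}|\beta_j^*|$. The oracle estimator $\check\beta$ has $\check\beta_S=\widehat\Sigma_{S,S}^{-1}\tilde\rho_S$ and $\check\beta_{S^c}=0$. Let $\gamma\lambda$ be the point beyond which the SCAD or MCP penalty is constant.

**Theorem 3.** *Assume (A1)–(A3), and put $\eta=C\nu\{\sqrt{\log p/n}+\zeta s/n\}$. With probability at least $1-C/p$, program (2.6) is strongly convex and the following hold.*

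*(a) $\|\check\beta-\beta^*\|_\infty\le\eta$.*

*(b) For SCAD or MCP with $\lambda\ge\eta$, if $\beta^*_{\min}>\gamma\lambda+\eta$, then $\hat\beta=\check\beta$ and $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^*)$.*

*(c) If $k=s$ and $\beta^*_{\min}>(1+1/\delta)\eta$, then $\check\beta$ is the unique minimizer of $F$ on $\mathbb R^p$. It is also the unique minimizer of $f$ over $s$-sparse vectors.*

No irrepresentable condition is assumed. For clean data $\zeta=0$, and the required signal is of order $\sigma\sqrt{\log p/n}$.

## 4. Two types of measurement errors

Let the $w_i$ be independent and centered, with sub-Gaussian norm at most $\sigma$, and independent of the measurement errors. A random vector has sub-Gaussian norm at most $\tau$ if all its projections on unit vectors do. The constants in the next two lemmas are universal.

### 4.1. Additive error

Let $Z=X+A$. The rows of $A$ are independent and centered, with known covariance $\Sigma_A$ and sub-Gaussian norm at most $\tau$. Set $\widehat\Sigma=Z'Z/n-\Sigma_A$ and $\tilde\rho=Z'y/n$.

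**Lemma 1.** *In both the vector and matrix cases, these surrogates are $(\zeta,\nu)$-close with*
$$\zeta=C\tau(1+\tau),\qquad \nu=C(1+\tau)(\sigma+\tau\|\beta^*\|_2). \tag{4.1}$$

### 4.2. Multiplicative error and missing data

Let $z_{ij}=x_{ij}\theta_{ij}$, where $|x_{ij}|\le X_{\max}$ and $\Sigma_{jj}=1$. The rows of $(\theta_{ij})$ are i.i.d., with uncorrelated entries and means $\pi_j\ge\pi_{\min}>0$. After centering they have sub-Gaussian norm at most $\tau_\theta$. Independent Bernoulli entries describe missing data.

Put $W_{ij}=z_{ij}/\pi_j$, and let $W_j$ be the $j$th column of $W$. Let $\omega_j=1-\pi_j^2/E\theta_{1j}^2$. The usual surrogates are
$$\widehat\Sigma=W'W/n-\widehat D,\qquad \widehat D=\operatorname{diag}\big(\omega_j\|W_j\|_2^2/n\big),\qquad \tilde\rho=W'y/n.$$

**Lemma 2.** *If $\log p\le n$, these surrogates are $(\zeta,\nu)$-close with (4.1) and $\tau=\tau_\theta X_{\max}/\pi_{\min}$.*

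Theorems 2 and 3 therefore hold for both error models under (A2) and (A3).

## 5. Corrected cross-validation

Datta and Zou point out that the unbiased validation loss is unbounded below, and they project the surrogate in each fold. The function $F$ gives a criterion that is strongly convex with high probability and remains exactly unbiased at sparse fits.

Consider $K$ independent folds, each of size $n$. Let $F_i$ be the convexified loss of fold $i$. For $\lambda$ in a finite set $\Lambda$, let $\hat\beta_i(\lambda)$ be any estimate computed without fold $i$. Define
$$\tilde\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{i=1}^KF_i(\hat\beta_i(\lambda)),\qquad R(\lambda)=\frac1K\sum_{i=1}^K\|\hat\beta_i(\lambda)-\beta^*\|_2^2 .$$

**Theorem 4.** *Suppose that every fold satisfies (A1)–(A3) with its own Gram matrix. Let $x\ge1$ and $x+\log|\Lambda|\le cn$. With probability at least $1-CKe^{-x}$, every $\lambda\in\Lambda$ whose $K$ fits are $k$-sparse satisfies*
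$$R(\tilde\lambda)\le CR(\lambda)+C\nu^2\,\frac{x+\log|\Lambda|}{n}.$$

For example, take the fits (2.6) with $K$ fixed, $k\ge Cs$, and training sets satisfying (A1)–(A3). Use a dyadic grid of at most $e^{h(s)}$ points that spans the value of $\lambda$ in Theorem 2. The average of the selected fits then has $\ell_2$ error of order $\nu\sqrt{h(s)/n}$, without knowledge of $s$, $\sigma$ or $\|\beta^*\|_2$.

## 6. Corrections that do not use the data

The function (2.4) depends on the data through $M$. We now determine the cost of giving this up, in the vector case. Let
$$q=1+\frac1{2\log(ep/k)},\qquad \phi(x)=\frac{\min(|x|,1)^q}q-\frac{\min(|x|,1)^2}2,$$
$$\Psi_0(\beta)=\sup_{t>0}\,t^2\Big\{\sum_{j=1}^p\phi(\beta_j/t)-k\phi(1)\Big\}.$$
Consider the lower restricted eigenvalue condition of Loh and Wainwright:
$$\Delta'\nabla^2f(\beta)\Delta\ge\kappa\|\Delta\|_2^2-\varepsilon\|\Delta\|_1^2\qquad\text{for all }\beta\in\mathcal D,\ \Delta\in\mathbb R^p. \tag{6.1}$$

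**Theorem 5.** *(a) The function $\Psi_0$ is nonnegative and vanishes on $k$-sparse vectors. If (6.1) holds and $2e\,\varepsilon k\log(ep/k)\le\kappa-\alpha$, then $f+(\kappa-\alpha)\Psi_0$ is $\alpha$-strongly convex on $\mathcal D$.*

*(b) Let $2\le k<p$, and let $\psi:\mathbb R^p\to\mathbb R$ vanish on $k$-sparse vectors. Suppose that $f+\psi$ is convex for every quadratic $f$ satisfying both the curvature condition $(m,3/4,6)$ and (6.1) with $\kappa=1$, $\varepsilon=1/(4m)$. Then*
$$m\ge\frac{k-1}{16}\Big\lfloor\log_2\frac{p-1}{k-1}\Big\rfloor .$$

Part (a) needs no upper eigenvalue bound, so it allows designs such as compound symmetry. Part (b) shows that its logarithm is necessary. In particular, no correction chosen in advance can give Theorem 1.

## 7. Summary

Under two-sided sparse curvature bounds, a non-convex loss agrees on all sparse vectors, or all low-rank matrices, with an explicit strongly convex function. For corrupted data this gives a convex estimator with the accuracy and the sample size of the non-convex one. For clean data it gives convex programs for folded concave penalization and best subset selection when $p>n$.

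There are limits to the comparison with CoCoLasso. That program is convex for every sample, while ours is convex on an event of high probability. Assumption (A2) is stronger than the restricted eigenvalue condition used by Datta and Zou. Finally, the constant in (2.5) has not been optimized, and we make no claim about performance in small samples.

## 8. Proofs

### 8.1. Proof of Theorem 1

We use the following classical criterion. A continuous function $g$ on an interval is convex if, at every interior point,
$$\liminf_{\epsilon\to0}\ \epsilon^{-2}\{g(x+\epsilon)+g(x-\epsilon)-2g(x)\}\ge0. \tag{8.1}$$
Indeed, after adding any positive multiple of $x^2$, the difference between $g$ and an affine function can have no interior maximum.

Each $G_t$ is convex in $\beta$. The term $H_t$ is a partial minimum of a jointly convex function, and
$$\tfrac12\sum_{j\le k}(\beta_{(j)}-2t)_+^2=\max_{\|z\|_0\le k}\big\{z'\beta-\tfrac12\|z\|_2^2-2t\|z\|_1\big\}.$$
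For matrices this identity follows from von Neumann's trace inequality.

Since $0\le H_t(\beta)\le t\|\beta\|_1$, we have
$$G_0(\beta)=\tfrac12\|\beta\|_{(k)}^2,\qquad G_t(\beta)\le G_0(\beta)+2t\|\beta\|_1-2kt^2. \tag{8.2}$$
So the maximum over any closed half-line of values of $t$ is finite and attained.

The minimizer $b_t$ in (2.2) is unique and continuous in $t$. For $t'>t$, the quotient $(H_{t'}-H_t)/(t'-t)$ lies between $\|b_{t'}\|_1$ and $\|b_t\|_1$. Hence the right derivative of $G_t$ is
$$\partial_t^+G_t(\beta)=\|b_t\|_1+\|\beta\|_1-2\sum_{j\le k}(\beta_{(j)}-2t)_+-4kt. \tag{8.3}$$

The next lemma is the main step. Its counting argument is modeled on sparsity bounds for the Lasso (Belloni and Chernozhukov, 2013).

**Lemma 3.** *Assume the curvature condition and (2.5). Let $t>0$ and $\partial_t^+G_t(\beta)\le0$. There is a linear subspace $\mathcal T$ of $m$-sparse elements with the following property. Write any $\Delta$ as $v+r$, where $v\in\mathcal T$ and $Nr\perp\mathcal T$. Then, for all small $\epsilon$,*
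$$H_t(\beta+\epsilon\Delta)+H_t(\beta-\epsilon\Delta)-2H_t(\beta)\ge\epsilon^2\|r\|_N^2 .$$

*Proof.* Put $b=b_t$, $u=N(\beta-b)$ and $d=\|\beta-b\|_N$. The optimality conditions for (2.2) are
$$\|u\|_\infty\le t,\qquad u'b=t\|b\|_1. \tag{8.4}$$

*Step 1: the residual is small.* Since $L\ge\kappa\ge3\delta$, we have $N\succeq I$. The sum of the $k$ largest magnitudes is a norm, so
$$\sum_{j\le k}\beta_{(j)}\le\|b\|_1+\sqrt k\,\|\beta-b\|_2\le\|b\|_1+\sqrt k\,d.$$
By (8.3) and the hypothesis, $\|\beta\|_1-\|b\|_1\le2\sqrt k\,d+4kt$. Then (8.4) gives
$$d^2=u'(\beta-b)\le t(\|\beta\|_1-\|b\|_1)\le2t\sqrt k\,d+4kt^2 .$$
Thus $d\le(1+\sqrt5)\sqrt k\,t$, and $d^2\le11kt^2$.

*Step 2: few constraints are active.* Let $\ell$ be the number of $j$ with $u_{(j)}=t$, and let $\ell'=\min(\ell,m)$. In the vector case, let $z$ be the sign of $u$ on $\ell'$ of these coordinates and zero elsewhere. In the matrix case, let $z$ be the sum of the outer products of $\ell'$ corresponding singular pairs. Then $z$ is $m$-sparse, $\|z\|_2^2=\ell'$ and $z'u=t\ell'$. By Cauchy–Schwarz,
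$$t^2\ell'^2\le\|z\|_N^2\,d^2\le55(L/\delta)^2\,\ell'kt^2 .$$
So $\ell'\le495L^2k/(\kappa-\alpha)^2<m/2$. It follows that $\ell=\ell'<m/2$.

*Step 3: the subspace.* In the vector case, let $\mathcal T$ consist of the vectors supported on $\{j:|u_j|=t\}$.

In the matrix case, write $u=tUV'+u_\perp$. Here $U$ and $V$ contain the $\ell$ leading singular pairs, and $\|u_\perp\|_\infty<t$. Let $\mathcal T$ consist of all matrices of the form $UA_1+A_2V'$. They have rank at most $2\ell$. The complement $\mathcal T^\perp$ consists of the matrices whose column and row spaces are orthogonal to $U$ and $V$, respectively.

In both cases the elements of $\mathcal T$ are $m$-sparse. Also $\|u+g\|_\infty\le t$ for all small $g\in\mathcal T^\perp$. Finally, the equality in (8.4) forces every nonzero coordinate, or singular pair, of $b$ to attain the value $t$ against $u$. Hence $b\in\mathcal T$.

*Step 4: curvature.* Whenever $\|\bar u\|_\infty\le t$, weak duality gives
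$$H_t(\bar\beta)\ge\bar u'\bar\beta-\tfrac12\bar u'N^{-1}\bar u\qquad\text{for all }\bar\beta. \tag{8.5}$$
By (8.4), equality holds at $(\beta,u)$. Take $\bar\beta=\beta+\epsilon\Delta$ and $\bar u=u+\epsilon Nr$, which is feasible for small $|\epsilon|$ by Step 3. We have $\beta-N^{-1}u=b$, $r'Nb=0$ and $r'N\Delta=\|r\|_N^2$. Therefore
$$H_t(\beta+\epsilon\Delta)\ge H_t(\beta)+\epsilon u'\Delta+\tfrac12\epsilon^2\|r\|_N^2 .$$
Add the same inequality with $-\epsilon$. ∎

*Proof of Theorem 1.* Taking $z=\beta$ shows that $\Phi(\beta)\ge\|\beta\|_2^2-\frac12\|\beta\|_{(k)}^2$. Since $\Omega\ge G_0$, this gives $\Psi\ge0$. If $\beta$ is not $k$-sparse, then (8.3) at $t=0$ equals $2\sum_{j>k}\beta_{(j)}>0$. Hence $\Omega(\beta)>G_0(\beta)$ and $\Psi(\beta)>0$.

If $\beta$ is $k$-sparse, then
$$G_t(\beta)\le\sum_{j\le k}\big\{2t\beta_{(j)}+\tfrac12(\beta_{(j)}-2t)^2-2t^2\big\}=\tfrac12\|\beta\|_2^2 .$$
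Also $z'\beta\le\|z\|_{(k)}\|\beta\|_2$, so $\Phi(\beta)\le\frac12\|\beta\|_2^2$. Hence $\Psi(\beta)=0$.

To prove convexity, fix $t_0>0$ and put
$$\Omega_{t_0}=\max_{t\ge t_0}G_t,\qquad g=f-(\tfrac\alpha2+\delta)\|\cdot\|_2^2+\delta\,\Omega_{t_0}.$$
The function $\Omega_{t_0}$ is finite and convex, so $g$ is continuous.

Fix $\beta\in\mathcal D$ and a direction $\Delta$. Let $t\ge t_0$ attain $\Omega_{t_0}(\beta)$. Then $\partial_t^+G_t(\beta)\le0$, and Lemma 3 gives a decomposition $\Delta=v+r$. We have $\Omega_{t_0}\ge G_t$ with equality at $\beta$, and $G_t-H_t$ is convex. Consequently the lower limit (8.1), for $g$ at $\beta$ along $\Delta$, is at least
$$\Delta'B\Delta+\frac{5L}{\delta}\|r\|_M^2,\qquad B=\nabla^2f(\beta)-(\kappa-\delta)I. \tag{8.6}$$
Here we used $\alpha+2\delta=\kappa-\delta$.

Because $M\succeq\kappa I$, we have $-2M\preceq B\preceq2M$. Because $v$ is $m$-sparse,
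$$v'Bv\ge\delta\|v\|_2^2\ge(\delta/L)\|v\|_M^2.$$
So (8.6) is at least
$$\frac\delta L\|v\|_M^2-4\|v\|_M\|r\|_M+\Big(\frac{5L}\delta-2\Big)\|r\|_M^2\ \ge\ \Big(\frac L\delta-2\Big)\|r\|_M^2\ \ge\ 0 .$$
Thus $g$ is convex on every segment in $\mathcal D$. Let $t_0\downarrow0$, so that $\Omega_{t_0}\to\Omega$ pointwise, and add the convex function $\delta\Phi$. This shows that $F-\frac\alpha2\|\cdot\|_2^2$ is convex. ∎

*Proof of Corollary 1.* The function $F+P$ is $(\alpha-\mu)$-strongly convex. It dominates $f+P$ and agrees with it at $k$-sparse points. The inequality follows from quadratic growth around $\hat\beta$. At a $k$-sparse point, the directional derivatives of $F+P$ are at least those of $f+P$. So a $k$-sparse stationary point of $f+P$ minimizes $F+P$. ∎

### 8.2. Proof of Theorem 2

**Lemma 4.** *Under (A1)–(A3), the loss (1.1) satisfies the curvature condition $(m,\kappa,L)$ with majorant (2.1), with probability at least $1-Ce^{-cn}$. Moreover, $\|\xi\|_{(s)}\le C\nu\sqrt{h(s)/n}$ with probability at least $1-e^{-h(s)}$.*

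*Proof.* The $j$-sparse elements of unit $\ell_2$ norm have a $1/8$-net of size at most $e^{Ch(j)}$. For vectors this is the volume bound on each support. For matrices it is Lemma 3.1 of Candès and Plan (2011).

The difference of two $j$-sparse elements is a sum of two orthogonal $j$-sparse elements. Hence the supremum of the absolute value of a linear or bilinear form over this set is at most twice its maximum over the net. By (A2), $|u|\le1+\sqrt{L_0}$ on this set when $j\le m$.

Apply Definition 2 on the net with $j=m$ and $x$ a small multiple of $n$. With probability at least $1-Ce^{-cn}$, we have $\widehat\Sigma\succeq-\zeta I$ and
$$|v'(\widehat\Sigma-\Sigma)v|\le\kappa\|v\|_2^2\qquad\text{for all $m$-sparse }v.$$
Together with (A2) and (A3), this gives the curvature condition. The bound on $\xi$ follows with $j=s$ and $x=Ch(s)$. ∎

*Proof of Theorem 2.* Work on the events of Lemma 4. Then Theorem 1 applies and $\|\xi\|_{(s)}\le\lambda\sqrt s/2$. Separating the $s$ leading components of $\xi$ gives, for every $\Delta$,
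$$|\xi'\Delta|\le\tfrac\lambda2\big(\sqrt s\|\Delta\|_2+\|\Delta\|_1\big). \tag{8.7}$$

(a) In the vector case let $\Delta_\perp=\Delta_{S^c}$. In the matrix case, obtain $\Delta_\perp$ by projecting $\Delta$ off the column and row spaces of $\beta^*$. In both cases
$$\|\Delta\|_1\le\|\Delta_\perp\|_1+\sqrt{2s}\|\Delta\|_2.$$
The directional derivative of $P$ at $\beta^*$ is at least $\lambda\|\Delta_\perp\|_1-\lambda\sqrt s\|\Delta\|_2$. That of $F$ is at least $-\xi'\Delta$.

Suppose that $(F+P)(\beta^*+\Delta)\le(F+P)(\beta^*)$. Strong convexity and (8.7) then give
$$\tfrac{\alpha-\mu}2\|\Delta\|_2^2+\tfrac\lambda2\|\Delta\|_1\le3\lambda\sqrt s\|\Delta\|_2. \tag{8.8}$$
Taking $\Delta=\hat\beta-\beta^*$ proves both bounds.

(b) Let $\tilde\beta$ minimize $f+P$ over the closed set of $k$-sparse points. It exists because $f+P$ agrees there with the coercive function $F+P$. The error $\Delta=\tilde\beta-\beta^*$ is $2k$-sparse and satisfies (8.8).

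Write $P=\lambda\|\cdot\|_1-Q$. For each of our penalties, $\nabla Q$ is $\mu$-Lipschitz and $\|\nabla Q(\beta^*)\|_2\le\lambda\sqrt s$. Put
$$g=-\nabla f(\tilde\beta)+\nabla Q(\tilde\beta)=\xi-\widehat\Sigma\Delta+\nabla Q(\tilde\beta).$$

Let $\ell=\|\tilde\beta\|_0$. Obtain $z$ from $\tilde\beta$ by setting its nonzero magnitudes to one. For small $\epsilon$ of either sign, $\tilde\beta+\epsilon z$ is $k$-sparse and has $\ell_1$ norm $\|\tilde\beta\|_1+\epsilon\ell$. Hence $z'g=\lambda\ell$. Also
$$|z'\widehat\Sigma\Delta|\le\|z\|_M\|\Delta\|_M\le L\sqrt\ell\,\|\Delta\|_2.$$
By (8.7),
$$\lambda\ell\le\tfrac\lambda2(\sqrt{s\ell}+\ell)+\sqrt\ell\,\big\{(L+\mu)\|\Delta\|_2+\lambda\sqrt s\big\}.$$
With (8.8), this bounds $\ell$ by a constant multiple of $s$. So $\ell<k$ when $k\ge Cs$.

Every $1$-sparse perturbation of $\tilde\beta$ is therefore feasible, which gives $\|g\|_\infty\le\lambda$. Rescaling $\tilde\beta$ gives $g'\tilde\beta=\lambda\|\tilde\beta\|_1$. Thus $g\in\lambda\,\partial\|\tilde\beta\|_1$, and $\tilde\beta$ is a stationary point of $f+P$. Corollary 1 gives $\tilde\beta=\hat\beta$ and both uniqueness claims. ∎

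### 8.3. Proof of Theorem 3

Work on the curvature event of Lemma 4. Put $E=\widehat\Sigma-\Sigma$ and $\Delta=\check\beta-\beta^*$. Then $\widehat\Sigma_{S,S}\Delta_S=\xi_S$, so
$$\|\Delta\|_2\le\|\xi_S\|_2/\kappa,\qquad \Delta_S=\Sigma_{S,S}^{-1}(\xi-E\Delta)_S .$$
Define deterministic vectors, padded with zeros, by
$$g_j=\Sigma_{S,S}^{-1}e_j\quad(j\in S),\qquad g_j=e_j-\Sigma_{S,S}^{-1}\Sigma_{S,j}\quad(j\notin S).$$
By (A2), $|g_j|\le C$. The quantity $g_j'(\xi-E\Delta)$ equals $\Delta_j$ for $j\in S$, and equals $-\nabla_jf(\check\beta)$ for $j\notin S$.

Apply Definition 2, using a net of the unit sphere of $\mathbb R^S$ and a union bound over $j$. With probability at least $1-C/p$,
$$\max_j|g_j'\xi|\le C\nu\sqrt{\frac{\log p}n},\qquad \|\xi_S\|_2\le C\nu\sqrt{\frac{s+\log p}n},\qquad \max_j\|(Eg_j)_S\|_2\le C\zeta\sqrt{\frac{s+\log p}n}.$$
Since $\log p\le n$, we obtain $\|\Delta\|_\infty\le\eta$ and $\|\nabla f(\check\beta)\|_\infty\le\eta$. This proves (a).

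For (b), the gradient of $f$ at $\check\beta$ vanishes on $S$, and the penalty is locally constant in those coordinates. Off $S$ the gradient is at most $\lambda$ in absolute value. So $\check\beta$ is a $k$-sparse stationary point, and Corollary 1 applies. The signs are correct by (a).

For (c), put $g=-\nabla f(\check\beta)/\delta$. It vanishes on $S$, and $\|g\|_\infty\le\min_{j\in S}|\check\beta_j|$. Hence $\|\check\beta+g\|_{(k)}=\|\check\beta\|_2$. For every $\beta$,
$$\Phi(\beta)\ge(\check\beta+g)'\beta-\tfrac12\|\check\beta\|_2^2,\qquad \Omega(\beta)\ge\tfrac12\|\beta\|_{(k)}^2\ge\check\beta'\beta-\tfrac12\|\check\beta\|_2^2 .$$
Therefore
$$\Psi(\check\beta+v)\ge-\nabla f(\check\beta)'v-\delta\|v\|_2^2\qquad\text{for all }v.$$
So $\check\beta$ is a stationary point of the strongly convex function $F$. The last claim follows because $F=f$ on $s$-sparse vectors. ∎

### 8.4. Proofs of Lemmas 1 and 2

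We use the moment forms of the Hoeffding and Bernstein inequalities (Vershynin, 2012, Propositions 5.10 and 5.16). Let $(U_i,V_i)$ be independent pairs of centered variables with sub-Gaussian norms at most $\tau_1$ and $\tau_2$. For fixed $g\in\mathbb R^n$ and $1\le x\le n$,
$$\Big\|\frac1n\sum_ig_iU_i\Big\|_{L^x}\le C\tau_1\frac{\|g\|_2}{\sqrt n}\sqrt{\frac xn},\qquad \Big\|\frac1n\sum_i(U_iV_i-EU_iV_i)\Big\|_{L^x}\le C\tau_1\tau_2\sqrt{\frac xn}. \tag{8.9}$$
Markov's inequality, $\Pr(|U|>e\|U\|_{L^x})\le e^{-x}$, converts moment bounds into the tail bounds of Definition 2.

In both models $W=X+A$, where $A$ has independent centered rows of sub-Gaussian norm at most $\tau$. In the additive model we take $W=Z$ and $\widehat D=\Sigma_A$. With $D=E(A'A)/n$,
$$\widehat\Sigma-\Sigma=\frac{X'A+A'X}n+\Big(\frac{A'A}n-D\Big)-(\widehat D-D),$$
$$\xi=\frac{X'(w-A\beta^*)}n+\Big(\frac{A'(w-A\beta^*)}n+D\beta^*\Big)+(\widehat D-D)\beta^* .$$
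After multiplication by fixed vectors, (8.9) bounds the first two terms of each line as required by (4.1). In the additive model $\widehat D=D\preceq C\tau^2I$. This proves Lemma 1.

In the multiplicative model $D$ is diagonal and $E\widehat D=D$. Since $0\le\omega_j\le1$ and $\Sigma_{jj}=1$, (8.9) gives
$$\|\widehat D_{jj}-D_{jj}\|_{L^x}\le C\tau(1+\tau)\sqrt{x/n}.$$
Minkowski's inequality and $\sum_j|u_jv_j|\le\|u\|_2\|v\|_2$ now bound the third terms.

Finally, take $x=n$ and apply Markov's inequality with the factor $e^2$. This gives $\max_j\widehat D_{jj}\le C\tau(1+\tau)$ with probability at least $1-pe^{-2n}\ge1-e^{-n}$. Since $\widehat\Sigma\succeq-\widehat D$, Lemma 2 follows. ∎

### 8.5. Proof of Theorem 4

Put $\epsilon=\sqrt{(x+\log|\Lambda|)/n}$. Fix a fold $i$ and condition on the others, so that each $\Delta=\hat\beta_i(\lambda)-\beta^*$ is fixed. With probability at least $1-Ce^{-x}$, the curvature condition holds for this fold and all these $\Delta$ satisfy
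$$|\xi'\Delta|\le\nu\epsilon|\Delta|,\qquad \Delta'\widehat\Sigma\Delta\ge\Delta'\Sigma\Delta-\zeta\epsilon|\Delta|^2 .$$

Consider $F_i(\beta^*+\Delta)-F_i(\beta^*)+\xi'\Delta$. It is at least $\frac\alpha2\|\Delta\|_2^2$ by strong convexity. It is at least $\frac12\Delta'\widehat\Sigma\Delta$ because $\Psi\ge0$. Averaging these bounds and using that $\epsilon$ is small,
$$F_i(\beta^*+\Delta)-F_i(\beta^*)\ge c|\Delta|^2-\nu\epsilon|\Delta|\ge\tfrac c2\|\Delta\|_2^2-C\nu^2\epsilon^2 .$$

If $\beta^*+\Delta$ is $k$-sparse, the left side equals $-\xi'\Delta+\frac12\Delta'\widehat\Sigma\Delta$. This is at most $C\|\Delta\|_2^2+C\nu^2\epsilon^2$. Sum over the folds and use the definition of $\tilde\lambda$. ∎

### 8.6. Proof of Theorem 5

Part (a) uses the strong convexity of $\ell_q$ norms for $q$ near one (Ball, Carlen and Lieb, 1994). Part (b) is a martingale argument in the spirit of Pisier (1975).

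(a) We have $0\le\phi\le\phi(1)$. Letting $t\to0$ gives $\Psi_0\ge0$, and the upper bound on $\phi$ gives $\Psi_0=0$ on $k$-sparse vectors.

As in Section 8.1, restrict the supremum to $t\ge t_0>0$ and let $t_0\downarrow0$ at the end. Let $t$ be a maximizer at $\beta$, and put $u_j=\min(|\beta_j|/t,1)$. The derivative in $t$ is $2t\phi(1)(\sum_ju_j^q-k)$, so $\sum_ju_j^q\le k$. By Jensen's inequality,
$$\sum_ju_j^{2-q}\le k(p/k)^{2(q-1)/q}\le ek.$$

The function $\phi(x)+x^2/2$ is convex. Its lower limit (8.1) is at least $(q-1)\min(|x|,1)^{q-2}$, with value $+\infty$ at zero. So the lower limit for the restricted supremum, along $\Delta$, is at least
$$(q-1)\sum_{j:\Delta_j\ne0}u_j^{q-2}\Delta_j^2-\|\Delta\|_2^2\ \ge\ \frac{\|\Delta\|_1^2}{2ek\log(ep/k)}-\|\Delta\|_2^2,$$
by Cauchy–Schwarz. Multiply by $\kappa-\alpha$ and add (6.1).

(b) For $z\in\{0,\pm1\}^p$ with $z_1=0$, put
$$g=2e_1+\frac z{2\sqrt m},\qquad \Gamma_z=I-2e_1e_1'+gg'.$$
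With $b=z'\Delta/(2\sqrt m)$,
$$\Delta'\Gamma_z\Delta=\|\Delta\|_2^2-b^2+2(\Delta_1+b)^2\ge\|\Delta\|_2^2-\frac{\|\Delta\|_1^2}{4m}.$$
So $\frac12\beta'\Gamma_z\beta$ satisfies (6.1). It also satisfies the curvature condition $(m,3/4,6)$ with $M=I+gg'$. The hypothesis therefore gives, for all $\beta,\Delta,z$,
$$\tfrac12\{\psi(\beta+\Delta)+\psi(\beta-\Delta)\}\ge\psi(\beta)-\tfrac12\Delta'\Gamma_z\Delta. \tag{8.10}$$

Let $\ell=k-1$ and $J=\lfloor\log_2\{(p-1)/\ell\}\rfloor$. Choose $B\subseteq\{2,\dots,p\}$ of size $2^J\ell$. Start a random walk at zero and step to $\pm\mathbf 1_B/|B|$ with equal probabilities. Using $z=0$, this step has $\Delta'\Gamma_z\Delta=1/(2^J\ell)$.

Now repeat the following $J$ times. Let $z$ equal $1$ on half of the current set $B$, $-1$ on the other half, and zero elsewhere. Step by $\pm\Delta$ with equal probabilities, where
$$\Delta=\frac z{|B|}-\frac{e_1}{4\sqrt m}.$$
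Here $g'\Delta=0$, so $\Delta'\Gamma_z\Delta=1/|B|-1/(16m)$. Off the first coordinate, the new point is $\pm\mathbf 1_{B'}/|B'|$ for one half $B'$ of $B$. Replace $B$ by $B'$.

The walk starts and ends at $k$-sparse vectors, where $\psi=0$. The terms $1/|B|$, including that of the first step, sum to $1/\ell$. Summing (8.10) in expectation gives
$$0\ge-\frac12\Big(\frac1\ell-\frac J{16m}\Big).$$
Hence $m\ge\ell J/16$. ∎

## Appendix: Computing the estimator

By (8.5) and its case of equality,
$$\Omega(\beta)=\max_{(t,u):\,\|u\|_\infty\le t}\Big\{u'\beta-\tfrac12u'N^{-1}u+t\|\beta\|_1+\sum_{j\le k}\big[\tfrac12(\beta_{(j)}-2t)_+^2-2t^2\big]\Big\}.$$
Each bracket equals $\frac12\beta_{(j)}^2-2t\beta_{(j)}-\frac12(2t-\beta_{(j)})_+^2$, which is concave in $t$. By (8.2) we may restrict to $t\le\|\beta\|_1/k$. So $\Omega(\beta)$ is the value of a convex quadratic program in the vector case, and of a semidefinite program in the matrix case.

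The value $\Phi(\beta)$ is computed from the ordered magnitudes by Proposition 2.1 of Argyriou, Foygel and Srebro (2012). For the loss (1.1) and the penalties of Section 3, the function $F+P$ can therefore be evaluated to any accuracy in polynomial time. Strong convexity confines its minimizer to the ball of radius $2\|\tilde\rho\|_2/\alpha$. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) then solves (2.6) to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.
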